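# How deep does the linear region reach? A sharp threshold for randomly initialised networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murray, Abrol and Tanner proposed initialising deep networks with activation functions that are exactly linear on an interval $[-a,a]$. We ask whether the network inherits this linear region: does some input keep every neuron of every layer inside $[-a,a]$? We prove that in wide networks the answer changes sharply at a critical value of $y=\sigma_b^2/a^2$, where $\sigma_b^2$ is the bias variance, and we give a formula for this value at every depth. The formula covers orthogonal, Gaussian and other rotationally invariant weights. It is built from the edge of chaos of the hard tanh and the S-transform of the weights. For networks on the edge of chaos we then find the critical depth as $y\to0$, including the constant. In this limit orthogonal weights keep the linear region at least twice as deep as Gaussian weights, and for the hard tanh the ratio diverges like $\log\log(1/y)$.

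## 1 Introduction

A fully connected network of width $N$ and depth $L$ processes an input $\mathbf h^{(0)}=\mathbf x\in\mathbb R^N$ through
$$
\mathbf z^{(l)}=\mathbf W^{(l)}\mathbf h^{(l-1)}+\mathbf b^{(l)},\qquad \mathbf h^{(l)}=\phi(\mathbf z^{(l)}),\qquad 1\le l\le L. \tag{1}
$$
At initialisation the weights are random and the biases are independent $\mathcal N(0,\sigma_b^2)$ variables, with $\sigma_b>0$. Murray, Abrol and Tanner [1] studied bounded activations which are linear on $[-a,a]$. Building on [2–5], they showed that when $y=\sigma_b^2/a^2$ is small, such a network preserves correlations and has a well conditioned Jacobian, much as a linear orthogonal network does. They left open how large the linear region should be for a given depth.

We ask when the network is exactly linear somewhere. Define its *linear cell* by
$$
\mathcal C_L=\{\mathbf x\in\mathbb R^N:\ \|\mathbf z^{(l)}(\mathbf x)\|_\infty\le a\ \text{ for all } l\le L\}.
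$$
This is a convex polytope on which the network is affine. With orthogonal weights, all singular values of the Jacobian coincide there, and the network attains the largest gradient its weights allow. For the hard tanh, it is the only affine piece on which the network can be invertible.

Without biases the cell contains the origin. With biases it is not clear that the cell exists even at depth two, since a positive fraction of the biases exceed $a$. Any input chosen before the network is drawn lies outside the cell with probability tending to one, so the mean field recursions of [1–5], which follow such inputs, cannot settle the matter. We show that the cell does exist up to a critical depth, and we compute that depth.

Section 2 reviews the background and states the results. Section 3 derives them from six lemmas, which are proved in the appendices.

## 2 Linear regions at initialisation

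Throughout, $Z\sim\mathcal N(0,1)$, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm{htanh}(r)=\max(-1,\min(1,r))$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, everything else being fixed. Convergence of empirical laws is in the 2-Wasserstein distance, in probability.

### 2.1 Scaled-bounded activations and the edge of chaos

Following [1], call $\phi$ *scaled-bounded* if it is continuous, odd, twice differentiable off a finite set, equal to $kz$ on $[-a,a]$, and satisfies $|\phi|\le ka$ and $|\phi'|\le k$. We take $k=1$, since $k$ can be absorbed into the weights. The main example is the scaled hard tanh $a\,\mathrm{htanh}(z/a)$. A network with weight variance $\sigma_w^2$ is on the edge of chaos (EOC) if, for some $q^*>0$,
$$
\sigma_w^2\,\mathbb E[\phi'(\sqrt{q^*}Z)^2]=1,\qquad q^*=\sigma_w^2\,\mathbb E[\phi(\sqrt{q^*}Z)^2]+\sigma_b^2. \tag{2}
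$$

### 2.2 Random convex feasibility and message passing

Statements about all inputs of a random network at once include estimates of the Lipschitz constant of deep ReLU networks [6] and bounds on the injectivity threshold of one ReLU layer [7].

Whether $\mathcal C_L$ is empty is a convex feasibility problem of the kind introduced by Gardner [8]. For independent patterns her problem was solved rigorously in [9, 10], and rotationally invariant patterns were treated by the replica method in [11]. Sharp transitions are also known for intersections of randomly rotated cones with a common apex [12, 13], and for convex bodies under the invariant measure on rigid motions [14]. Here the constraints are cubes, pulled back through products of random matrices and centred along a random walk. We know of no earlier result which locates this threshold.

Our proof uses an iteration of the type developed in [15–18]. The closest is multi-layer vector approximate message passing [18]. Using such an iteration to analyse a convex program is an idea of [19], carried to rotationally invariant matrices in [20]. We run the iteration exactly at the threshold, where it is only marginally stable, and obtain an almost feasible point and an almost valid dual certificate together. An argument of Kashin type [21, 22] then gives exact feasibility.

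### 2.3 Contribution: the depth at which the linear cell disappears

**Definition 2.1 (admissible weights).** The weights are *admissible* if the $\mathbf W^{(l)}$ are independent, almost surely invertible, and each distributed as $\mathbf U\,\mathrm{diag}(\boldsymbol\sigma)\mathbf V$. Here the three factors are independent, $\mathbf U$ and $\mathbf V$ are Haar orthogonal, $\|\boldsymbol\sigma\|_\infty$ is w.h.p. bounded by a constant, and the empirical law of $\boldsymbol\sigma$ converges to that of a random variable $\sigma>0$. We put $\sigma_w^2=\mathbb E\sigma^2$.

The threshold involves two functions on $[0,1]$, both extended to the endpoints by continuity. The first is
$$
G(p)=(1-p)\Big(\sqrt{\tfrac2\pi}\,\frac{e^{-t^2/2}}{t}-p\Big),\qquad\text{where } p=\mathrm{erfc}(t/\sqrt2),\ t>0. \tag{3}
$$
It encodes the EOC of the scaled hard tanh, which is the curve $\sigma_w^2=1/(1-p)$, $y=G(p)/(1-p)^2$. The second is the positive solution $T=T(P)$ of
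$$
\mathbb E\Big[\frac{T}{PT+(1-P)\sigma^2}\Big]=1 . \tag{4}
$$
Equivalently, $1/T(P)$ is the S-transform of $\sigma^2$ at $P-1$. The two schemes of [1] give
$$
T(P)=\sigma_w^2\quad\text{(orthogonal)},\qquad T(P)=\sigma_w^2P\quad\text{(Gaussian)}.
$$

For a probability vector $p=(p_1,\dots,p_L)$ write $P_l=p_1+\dots+p_l$, $Q_l=1-P_l$ and $\omega_l=\prod_{i=l}^{L-1}T(P_i)$. Set $y_1=\infty$ and, for $L\ge2$,
$$
y_L=\min_{p}\ \frac{\sum_{l=1}^{L}\omega_l\,G(p_l)}{\sum_{l=1}^{L-1}\omega_{l+1}P_lQ_l}. \tag{5}
$$

**Theorem 2.1.** *Let $\phi$ be scaled-bounded and the weights admissible. The numbers $y_L$ are positive and decrease strictly to zero. For every $L\ge2$ the following hold.*

1. *If $y<y_L$, then w.h.p. $\mathcal C_L$ has nonempty interior.*
2. *If $y>y_L$, then w.h.p. $\mathcal C_L$ is empty. In fact there is $c>0$ such that w.h.p. every input sends at least $cN$ preactivations outside $[-a,a]$.*

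For example, orthogonal weights with $\sigma_w=1$ give $y_2=8G(1/2)\approx1.77$. We define the *critical depth* $L_c$ as the largest $L$ with $y<y_L$. It is always finite.

On the EOC, $\sigma_w$ depends on $y$ and on the shape of $\phi$. Suppose that
$$
\phi'(z)=s+O(z-a)\quad\text{as } z\downarrow a,\qquad\text{and put}\quad\theta=\frac{1+s}{1-s}.
$$
Then $s\in[-1,0]$ and $\theta\in[0,1]$. The hard tanh has $s=0$, and a triangle wave has $s=-1$. We let $y\to0$ either by shrinking $\sigma_b$ or, equivalently, by dilating the graph of $\phi$.

**Theorem 2.2.** *Let $\sigma_w$ be given by any solution of (2). As $y\to0$,*
$$
L_c\sim\frac{1}{y\log(1/y)}\times
\begin{cases}
\dfrac{\arctan\sqrt{\theta/2}}{\sqrt{\theta/2}} & \text{for Gaussian weights},\\[3mm]
\dfrac{2\,\mathrm{artanh}\,\theta}{\theta} & \text{for orthogonal weights and } s<0,\\[3mm]
\log\log(1/y) & \text{for orthogonal weights and } s=0 .
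\end{cases}
$$
*At $\theta=0$ the first two factors are read as $1$ and $2$.*

## 3 Analysis of the linear cell

### 3.1 Derivation of Theorem 2.1

We first study the minimisers of (5). For $P\in(0,1)$, $Q=1-P$ and $T=T(P)$, put
$$
\Delta=PT+Q\sigma^2,\qquad X=\frac{T-\sigma^2}{\Delta},\qquad \kappa=\mathbb EX^2,\qquad\rho=PQ\kappa,
$$
$$
M=\begin{pmatrix}Q^2\kappa&(1-\rho)/T\\ (1-\rho)T&P^2\kappa\end{pmatrix},\qquad
e=\begin{pmatrix}Q^2(1-\rho)/T\\ P^2(1+Q^2\kappa)\end{pmatrix}.
$$
A subscript $l$ denotes evaluation at $P=P_l$. Lemma A.2 gives $\rho<1$, so $M$ has nonnegative entries and $e$ has positive entries. Since $\omega_l=T_l\omega_{l+1}$, direct multiplication gives the conservation law
$$
(\omega_lP_l,\ \omega_{l+1}Q_l)\,M_l=(\omega_lQ_l,\ \omega_{l+1}P_l). \tag{6}
$$

**Lemma 3.1.** *The minimum (5) is attained and positive, and $y_L$ decreases strictly to zero. Every minimiser has all $p_l>0$. Given one, define $t_l$ by $p_l=\mathrm{erfc}(t_l/\sqrt2)$ and put $v_l=p_lG'(p_l)-G(p_l)$. There are numbers $f_l,g_l$, with $f_1=g_L=0$ and all others positive, such that*
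$$
f_l+g_l=\frac{(1-p_l)^2}{t_l^2}\quad(l\le L),\qquad
\begin{pmatrix}g_l\\ f_{l+1}\end{pmatrix}=M_l\begin{pmatrix}f_l+v_l\\ g_{l+1}+v_{l+1}\end{pmatrix}+y_Le_l\quad(l<L). \tag{7}
$$

These numbers serve as the variances of forward and backward messages. Passing the messages along the network yields the following.

**Lemma 3.2.** *Let $\sigma_b^2=y_L$ and $\varepsilon>0$. There are random vectors $\boldsymbol\xi_l\in[-1,1]^N$ and $\mathbf u_l^\pm\in\mathbb R^N$, $l\le L$, with $\mathbf u_1^-=\mathbf u_L^+=0$ and the following properties.*

1. *The vector $\boldsymbol\lambda_l=\mathbf u_l^+-\mathbf u_l^-$ satisfies $\langle\boldsymbol\lambda_l,\boldsymbol\xi_l\rangle=\|\boldsymbol\lambda_l\|_1$.*
2. *W.h.p., for all $l<L$,*
$$
\|\boldsymbol\xi_{l+1}-\mathbf W^{(l+1)}\boldsymbol\xi_l-\mathbf b^{(l+1)}\|\le\varepsilon\sqrt N,\qquad
\|\mathbf u_l^+-(\mathbf W^{(l+1)})^{\top}\mathbf u_{l+1}^-\|\le\varepsilon\sqrt N .
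$$
3. *The empirical laws of $\boldsymbol\lambda_l$ and $\mathbf u_l^-$ converge to limits which do not depend on $\varepsilon$. The limit for $\boldsymbol\lambda_l$ is not the point mass at zero.*

The third lemma turns a small Euclidean error into a small uniform one.

**Lemma 3.3.** *Let $\mathcal V\subset\mathbb R^{LN}$ be the space of sequences satisfying $\mathbf d_{l+1}=\mathbf W^{(l+1)}\mathbf d_l$ for $l<L$. There is a constant $K$ such that, w.h.p., every $\mathbf r\in\mathbb R^{LN}$ lies within $\ell_\infty$ distance $K\|\mathbf r\|/\sqrt N$ of $\mathcal V$.*

*Proof of Theorem 2.1.* The claims about the sequence $y_L$ are part of Lemma 3.1. Dilating the inputs, the biases and the graph of $\phi$ by a common factor, we may assume $\sigma_b^2=y_L$. Then $y<y_L$ means $a>1$, and $y>y_L$ means $a<1$. All estimates below hold w.h.p., with constants independent of $\varepsilon$.

Suppose $a>1$. Define $\tilde{\boldsymbol\xi}_1=\boldsymbol\xi_1$ and $\tilde{\boldsymbol\xi}_{l+1}=\mathbf W^{(l+1)}\tilde{\boldsymbol\xi}_l+\mathbf b^{(l+1)}$. The weights have bounded norm, so $\|\tilde{\boldsymbol\xi}-\boldsymbol\xi\|\le C\varepsilon\sqrt N$. By Lemma 3.3 there is $\mathbf d\in\mathcal V$ with
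$$
\|\tilde{\boldsymbol\xi}-\mathbf d\|_\infty\le1+KC\varepsilon,
$$
which is less than $a$ for small $\varepsilon$. As $\mathbf W^{(1)}$ is invertible, some input has $\mathbf z^{(1)}=\tilde{\boldsymbol\xi}_1-\mathbf d_1$. By induction its preactivations are $\tilde{\boldsymbol\xi}_l-\mathbf d_l$, so it is an interior point of $\mathcal C_L$.

Suppose $a<1$. For every input we have $\|\mathbf h^{(l)}\|_\infty\le a$, and therefore
$$
\sum_{l=1}^L\langle\boldsymbol\lambda_l,\boldsymbol\xi_l-\mathbf h^{(l)}\rangle\ge(1-a)\sum_{l=1}^L\|\boldsymbol\lambda_l\|_1\ge c_0N
$$
for some $c_0>0$. By Lemma 3.2(2) and (1), the left side equals
$$
\sum_{l<L}\Big(\langle\mathbf u_l^+,\boldsymbol\xi_l-\mathbf h^{(l)}\rangle-\langle\mathbf u_{l+1}^-,\boldsymbol\xi_{l+1}-\mathbf h^{(l+1)}\rangle\Big)
=\sum_{l=2}^L\langle\mathbf u_l^-,\mathbf h^{(l)}-\mathbf z^{(l)}\rangle+O(\varepsilon N),
$$
uniformly in the input. Fix $\varepsilon$ so that the error is at most $c_0N/2$.

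For $l\ge2$ the vector $\mathbf h^{(l)}-\mathbf z^{(l)}$ has norm $O(\sqrt N)$ for every input, because $\phi$ is bounded. It is supported on the neurons outside $[-a,a]$. By Lemma 3.2(3), for each $\delta>0$ there is $c>0$ such that any $cN$ entries of $\mathbf u_l^-$ have norm at most $\delta\sqrt N$. An input with fewer than $cN$ such neurons would thus give $c_0N/2=O(\delta N)$, which is false for small $\delta$. ∎

### 3.2 Derivation of Theorem 2.2

Write $\tau=\log(1/y)$, $\gamma=\sigma_w^2$ and $H(p)=G(p)/p$. By Lemma A.1, $H$ is increasing and
$$
1/H(p)=2\log(1/p)-\log\log(1/p)+O(1)\qquad(p\to0). \tag{8}
$$

**Lemma 3.4.** *In the setting of Theorem 2.2, let $p_*=\mathrm{erfc}(a/\sqrt{2q^*})$. Then $\gamma\ge1$ and, as $y\to0$,*
$$
\gamma-1=p_*\big(1-s^2+O(1/\tau)\big),\qquad y=p_*H(p_*)\big((1-s)^2+O(1/\tau)\big),\qquad p_*\sim\frac{2y\tau}{(1-s)^2}.
$$

**Lemma 3.5.** *Let the weights be orthogonal with $\gamma\ge1$. Put $\Gamma=\gamma^{L-1}$, $P=1/(1+\sqrt\Gamma)$, $Q=1-P$ and $\beta=P^2(1+\gamma+\dots+\gamma^{L-2})$. For every integer $1\le n\le L/2$,*
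$$
\frac{H(1/(L\Gamma))}{\beta}\le y_L\le\frac{\Gamma P\,H(P/n)+\gamma^nQ\,H(1/n)}{PQ\,(\gamma^{n-1}+\dots+\gamma^{L-n-1})}. \tag{9}
$$

**Lemma 3.6.** *Let the weights be Gaussian. If $y\to0$ and $(\gamma-1)/(4y\tau)\to\vartheta\in[0,\frac12]$, then $y\tau L_c\to\arctan(\sqrt\vartheta)/\sqrt\vartheta$.*

*Proof of Theorem 2.2.* For Gaussian weights, Lemma 3.4 shows that Lemma 3.6 applies with $\vartheta=\theta/2$. For orthogonal weights we use the monotonicity of $y_L$ in $L$, together with the identity
$$
(\gamma-1)\beta=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.
$$

*Case $s<0$.* Fix $x>0$ and take $L\sim x/p_*$ and $n=\lceil L/\tau\rceil$. Then $\Gamma\to e^{(1-s^2)x}$ and $\gamma^n\to1$. By (8), each value of $H$ in (9) is asymptotic to $H(p_*)$. Since $(\Gamma P+Q)/(PQ)=P^{-2}$, both bounds in (9) are asymptotic to $H(p_*)/\beta$. Hence
$$
\frac{y}{y_L}\sim(1-s)^2p_*\beta\to\frac1\theta\tanh\Big(\frac{\theta(1-s)^2x}{4}\Big),
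$$
where the limit is read as $(1-s)^2x/4$ if $\theta=0$. The limit increases strictly with $x$, and equals one when $(1-s)^2x=4\,\mathrm{artanh}(\theta)/\theta$. Substituting the asymptotics of $p_*$ gives the claim.

*Case $s=0$.* Here $y=p_*H(p_*)(1+O(1/\tau))$ and $\gamma-1=p_*(1+O(1/\tau))$. By (8), uniformly for $\tau^{-3}\le\alpha\le1$,
$$
H(\alpha p_*)=H(p_*)\Big(1-\frac{\log(1/\alpha)+O(1)}{\tau}\Big).
$$
Fix $\delta\in(0,1)$. If $L$ is chosen so that $\sqrt\Gamma\sim\tau^{1-\delta}$, then $1/(L\Gamma)\ge\tau^{-3}p_*$ for small $y$. The lower bound in (9) then gives
$$
y_L/y\ge1+2\Gamma^{-1/2}-O(\tau^{-1}\log\tau)>1 .
$$
If instead $\sqrt\Gamma\sim\tau^{1+\delta}$, take $n=\lceil1/(\tau p_*)\rceil$, so that $\gamma^n=1+O(1/\tau)$ and $P/n\sim\tau^{-\delta}p_*$. Up to factors $1+O(1/\tau)$, the upper bound in (9) has numerator $\Gamma PH(P/n)$ and denominator $\Gamma P/p_*$. Thus
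$$
y_L/y\le1-\delta\tau^{-1}\log\tau+O(1/\tau)<1 .
$$
It follows that $\gamma^{L_c/2}=\tau^{1+o(1)}$, so $L_c\sim2p_*^{-1}\log\tau\sim(y\tau)^{-1}\log\tau$. ∎

### 3.3 Discussion and practical takeaways

**Size of the linear region.** Inverting Theorem 2.2 tells us how large $a$ must be for a network of depth $L$ on the EOC to have a linear cell. For the scaled hard tanh, the critical value of $a^2/\sigma_b^2$ is asymptotically about $1.15\,L\log L$ with Gaussian weights, and $L\log L/\log\log L$ with orthogonal weights. For a triangle wave the two values are $L\log L$ and $\frac12L\log L$. None of these depends on the width.

**Invertibility.** For the scaled hard tanh with $y<y_L$, the network is w.h.p. invertible on an open set. If $y>y_L$, every input saturates at least $cN/L$ neurons of some layer. The Jacobian then has rank at most $(1-c/L)N$ on every affine piece, and the image of the network has measure zero.

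**Worst-case gradients.** With orthogonal weights and $L\le L_c$, the Lipschitz constant of the network is w.h.p. exactly $\sigma_w^L$, the product of the norms of its layers. On the EOC, the proof above shows that $\sigma_w^{L_c}\to1/|s|$ if $s<0$, while $\sigma_w^{L_c}=(\log(1/y))^{1+o(1)}$ if $s=0$.

**Shape outside the linear region.** The bounds of [1] are uniform over the shape of $\phi$ beyond $a$. The critical depth does depend on this shape, through the value of $\sigma_w$ selected by the EOC. To leading order only the slope $s$ matters.

## 4 Conclusion and avenues for future work

The linear region of a scaled-bounded activation survives in a wide random network up to a depth given exactly by (5). Beyond it, every input drives a positive fraction of the neurons out of the linear region.

Our results take $N\to\infty$ at fixed depth and do not cover the boundary case $y=y_L$. They concern all of $\mathbb R^N$ rather than normalised or typical inputs, and they make no claim about training. It would be interesting to compute the volume of the cell, and to let the depth grow with the width.

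## A Supporting lemmas

**Lemma A.1.** *Let $t>0$, $p=\mathrm{erfc}(t/\sqrt2)$, $R=Z/t$ and $\eta(r)=\mathrm{htanh}(r)-(1-p)r$. Then*
$$
\mathbb E[R\,\eta(R)]=0,\qquad \mathbb E\,\eta'(R)^2=p(1-p),\qquad \mathbb E\,\eta(R)^2=G'(p)-\frac{(1-p)^2}{t^2}=pG'(p)-G(p).
$$
*The function $G$ is strictly convex and $C^1$ on $[0,1]$, with $G(0)=G'(0)=0$ and $G'\le1$. As $p\to0$, we have $G'(p)\sim t^{-2}$ and $1/H(p)=t^2+O(1)$, and (8) holds.*

*Proof.* The variable $\eta'(R)$ equals $p$ with probability $1-p$, and $p-1$ otherwise. This gives the second identity and, by Gaussian integration by parts, the first.

Write $G=(1-p)A$. Differentiating in $t$ gives $dA/dp=t^{-2}$, and a direct integration shows that
$$
G'(p)=(1-p)t^{-2}-A=\mathbb E\,\mathrm{htanh}(R)^2 .
$$
The third identity follows from this and the first. The last expectation increases strictly from $0$ to $1$ with $p$, and is asymptotic to $t^{-2}$ as $p\to0$. The remaining estimates follow from the expansion $p=\sqrt{2/\pi}\,t^{-1}e^{-t^2/2}(1-t^{-2}+O(t^{-4}))$. ∎

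**Lemma A.2.** *For $P\in(0,1)$, equation (4) has a unique positive solution. It is smooth in $P$ and satisfies*
$$
\mathbb EX=0,\qquad \mathbb E\frac{T^2}{\Delta^2}=1+Q^2\kappa,\qquad \mathbb E\frac{\sigma^2}{\Delta^2}=\frac{1-\rho}{T}\ge\frac1{\sigma_w^2},\qquad T'=\frac{\kappa T}{1-\rho}.
$$
*It extends continuously to $[0,1]$, with $T(1)>0$. For Gaussian weights, $T=\sigma_w^2P$.*

*Proof.* The left side of (4) increases strictly from $0$ to $1/P$ as $T$ runs over $(0,\infty)$. We have $T/\Delta=1+QX$ and $\sigma^2/\Delta=1-PX$, which give the three expectations. The inequality follows from $\mathbb E[\sigma^2/\Delta]=1$ and Cauchy–Schwarz.

Since $\partial_TX=\sigma^2/\Delta^2$ and $\partial_PX=-X^2$, the implicit function theorem applied to $\mathbb EX=0$ gives smoothness and the formula for $T'$. So $T$ is nondecreasing. It is bounded because $\mathbb EX=0$ and $\sigma$ is bounded, and hence it extends to $[0,1]$.

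For Gaussian weights with $\sigma_w=1$, the Marchenko–Pastur law says that $S=\mathbb E(\sigma^2+u)^{-1}$ satisfies $uS^2+uS=1$. At $u=PT/Q$, equation (4) reads $S=Q/T$, whence $T=P$. General $\sigma_w$ follows by scaling. ∎

## B Section 3 proofs

### B.1 Lemma 3.1

Let $\mathcal E_y(p)$ be the numerator of (5) minus $y$ times the denominator. Then $\mathcal E_y(p)=j_L^+$, where
$$
j_1^-=0,\qquad j_l^+=j_l^-+G(p_l),\qquad j_{l+1}^-=T(P_l)\,j_l^+-yP_lQ_l . \tag{10}
$$
The numerator is continuous and positive on the closed simplex, as one sees from the last $l$ with $p_l>0$. So $y_L$ is attained and positive, and $\min\mathcal E_y$ has the sign of $y_L-y$. From now on $y=y_L$.

*Step 1: monotonicity.* Suppose $y_L<y_{L-1}$, which is true for $L=2$. If $p_1=0$ or $p_L=0$, then (10) shows that $\mathcal E_y(p)$ is a positive multiple of a value of $\mathcal E_y$ at depth $L-1$, and is therefore positive. So a minimiser has $p_1,p_L>0$.

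Now consider $(p_1,\dots,p_{L-1},p_L-\delta,\delta)$ at depth $L+1$. It has $j_L^+\le0$, so
$$
j_{L+1}^+\le G(\delta)-y\delta(1-\delta)<0
$$
for small $\delta$, because $G'(0)=0$. Hence $y_{L+1}<y_L$, and the induction continues.

*Step 2: stationarity.* At a minimiser, $P_1,\dots,P_{L-1}$ lie in $(0,1)$, and
$$
\partial_{P_l}\mathcal E_y=\omega_lG'(p_l)-\omega_{l+1}G'(p_{l+1})+\omega_{l+1}\big(T_l'j_l^+-y(Q_l-P_l)\big).
$$
By the Karush–Kuhn–Tucker conditions this equals $\mu_l-\mu_{l+1}$, for some $\mu_l\ge0$ with $\mu_lp_l=0$. With $m_l=G'(p_l)-\mu_l/\omega_l$, this becomes
$$
m_{l+1}=T_lm_l+T_l'j_l^+-y(Q_l-P_l). \tag{11}
$$
Define $f_l=P_{l-1}m_l-j_l^-$ and $g_l=Q_lm_l+j_l^+$. Then $f_1=g_L=0$. Also $v_l=p_lm_l-G(p_l)\ge0$ and $f_l+g_l+v_l=m_l$.

Fix $l<L$ and drop its subscript from $P,Q,T,\kappa,\rho$. Put
$$
\bar f=f_l+v_l=Pm_l-j_l^+,\qquad \bar g=g_{l+1}+v_{l+1}=Qm_{l+1}+j_{l+1}^- .
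$$
From these definitions, (10) and (11),
$$
j_l^+=Pg_l-Q\bar f,\qquad \bar g=Tg_l+QT'j_l^+-yQ^2,\qquad f_{l+1}=T\bar f+PT'j_l^++yP^2 .
$$
As $T'=\kappa T/(1-\rho)$, the first two equations give
$$
g_l=Q^2\kappa\bar f+\frac{1-\rho}{T}(\bar g+yQ^2),\qquad T'j_l^+=\kappa P(\bar g+yQ^2)-\kappa TQ\bar f .
$$
Substituting into the third proves the matrix equation in (7).

*Step 3: positivity.* Let $\check f_l,\check g_l\ge0$ be the negative parts of $f_l,g_l$. Since $v_l\ge0$ and $e_l>0$, we have $(\check g_l,\check f_{l+1})^{\top}\le M_l(\check f_l,\check g_{l+1})^{\top}$, strictly in every entry whose left side is nonzero. If any negative part were nonzero, applying (6) and summing over $l$ would give
$$
\sum_l\omega_l(P_l\check g_l+Q_{l-1}\check f_l)<\sum_l\omega_l(P_{l-1}\check g_l+Q_l\check f_l).
$$
This is impossible, because $P_l\ge P_{l-1}$ and $Q_{l-1}\ge Q_l$.

So all $f_l,g_l$ are nonnegative. The matrix equation and Lemma A.2 now give $f_l\ge yP_{l-1}^2$ and $g_l\ge yQ_l^2/\sigma_w^2$. Therefore
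$$
G'(p_l)\ge m_l\ge y\big(P_{l-1}^2+Q_l^2/\sigma_w^2\big)\ge\frac{y(1-p_l)^2}{1+\sigma_w^2}>0 .
$$
Thus $p_l>0$ and $m_l=G'(p_l)$, and Lemma A.1 gives the first equation in (7). Finally, some $p_l$ is at most $1/L$, so $y_L\le4(1+\sigma_w^2)G'(1/L)\to0$. ∎

### B.2 Lemma 3.2

Fix a minimiser, and let $\eta_l$ be the function of Lemma A.1 for $p_l$. Write $\mathbf W^{(l+1)}=\mathbf U_l\,\mathrm{diag}(\boldsymbol\sigma_l)\mathbf V_l$. The vectors $\mathbf U_l^{\top}\mathbf b^{(l+1)}$ have independent $\mathcal N(0,y_L)$ entries and are independent of all the matrix factors.

*Step 1: the iteration.* Arrange $2L-1$ nodes in a line: neuron node $1$, weight node $1$, neuron node $2$, and so on up to neuron node $L$. The edges to the left and right of weight node $l$ carry $\mathbf V_l$ and $\mathbf U_l$ respectively. A vector crossing an edge rightwards is multiplied by its matrix, and one crossing leftwards by the transpose.

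At time $n$ each node receives a vector $F$ from the left and a vector $B$ from the right, a missing one being zero. It sends $F'$ to the right and $B'$ to the left, and these arrive at time $n+1$. The rules act entrywise. Neuron node $l$ uses
$$
R=\frac{F+B}{1-p_l},\qquad F'=F+\eta_l(R),\qquad B'=B+\eta_l(R).
$$
Weight node $l$ takes $P=P_l$, lets $(\sigma,b)$ run over the entries of $(\boldsymbol\sigma_l,\mathbf U_l^{\top}\mathbf b^{(l+1)})$, and uses
$$
B'=QXF+\frac{\sigma}{\Delta}(B-Qb),\qquad F'=\frac{\sigma T}{\Delta}F-PXB+\frac{PT}{\Delta}b .
$$
All coefficients are bounded continuous functions of $\sigma\ge0$. From $1+QX=T/\Delta$ and $1-PX=\sigma^2/\Delta$ one checks the identities
$$
F'+B=\sigma(F+B')+b,\qquad T(PB'-QF)=\sigma(PB-QF'). \tag{12}
$$

Assign the variances $(f_l,g_l)$ to the inputs of neuron node $l$, and $(f_l+v_l,\ g_{l+1}+v_{l+1})$ to those of weight node $l$. Suppose the scalar inputs of a node are centred Gaussians with these variances, and that $F,B,\sigma,b$ are independent. At a neuron node, (7) gives $R\sim\mathcal N(0,t_l^{-2})$. Lemmas A.1 and A.2, together with (7), then yield two facts at every node:

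- the second moment of each output is the variance assigned to it at the node receiving it;
- $\mathbb E[F'B]=\mathbb E[B'F]=0$.

At time $0$, let the received vectors be independent, with independent centred Gaussian entries of the assigned variances.

*Step 2: state evolution.* We claim that at each node, the joint empirical law of the vectors received up to any fixed time, together with $(\sigma,b)$, converges to a limit of the following form. The sequences $(F^n)_n$ and $(B^n)_n$ are centred Gaussian with the assigned variances. These two sequences, $\sigma$ and $b$ are mutually independent. The terms at time $0$ are independent of later ones. The covariance of the terms received at times $n+1$ and $n'+1$ is the expected product of the terms sent at times $n$ and $n'$.

In this limit, everything a node sends along an edge is orthogonal to everything it receives along that edge. At equal times this is the second fact above. At other times, write $B^{n'}$ as a multiple of $B^n$ plus a centred variable independent of $(F^n,B^n,\sigma,b)$, and argue likewise for $F^{n'}$.

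We use the conditioning argument of [15, 17] with the perturbation device of [23]. Replace each sent vector $\mathbf m$, of assigned variance $V>0$, by $\sqrt{1-\delta}\,\mathbf m+\sqrt{\delta V}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is a fresh standard Gaussian vector. This preserves the variances and the orthogonality, and makes the limiting Gram matrix of the vectors sent along any edge in one direction positive definite. The rules are Lipschitz, so over a fixed time the iterates change by $O(\sqrt{\delta N})$ w.h.p. The limiting covariances are continuous in $\delta$. It therefore suffices to prove the claim for $\delta>0$.

Reveal the matrix–vector products one at a time, and assume the claim for those already revealed. Let the next product be $\mathbf O\mathbf m^n$. Let $E$ be spanned by the earlier vectors $\mathbf m^0,\dots,\mathbf m^{n-1}$ sent along this edge and by the products already received along it from the opposite direction. Given the past, $\mathbf O$ is known on $E$, and is a uniformly random isometry from $E^\perp$ to $(\mathbf OE)^\perp$.

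The normalised Gram matrix of these spanning vectors and $\mathbf m^n$ converges to a positive definite matrix, in which sent and received vectors are orthogonal. So the projection of $\mathbf m^n$ on $E$ is $\sum_{i<n}\alpha_i\mathbf m^i+o(\sqrt N)$, and the remainder has norm $(d+o(1))\sqrt N$. Here $\alpha_i$ and $d^2$ are the limiting regression coefficients and residual variance. As $\dim E$ is bounded,
$$
\mathbf O\mathbf m^n=\sum_{i<n}\alpha_i\,\mathbf O\mathbf m^i+d\,\boldsymbol\zeta'+o(\sqrt N)
$$
in probability, with $\boldsymbol\zeta'$ standard Gaussian and independent of the past. This is the required next term of the Gaussian sequence, which proves the claim.

*Step 3: the iteration settles.* For each edge and direction, let $c^n$ be the limiting covariance of the terms received at times $n$ and $n+1$. Then $c^0=0$ and $c^{n+1}=\Phi(c^n)$, where $\Phi$ acts as follows. Weight node $l$ maps its pair $c$ of incoming covariances to $M_lc+y_Le_l$. Neuron node $l$ adds $K_l(c_F+c_B)$ to each of its incoming covariances $c_F,c_B$. Here $K_l(c)=\mathbb E[\eta_l(R)\eta_l(\tilde R)]$ for jointly Gaussian $R,\tilde R\sim\mathcal N(0,t_l^{-2})$ with covariance $c/(1-p_l)^2$.

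By the Hermite expansion and Lemma A.1, $K_l$ is a nonzero power series with nonnegative coefficients and no constant or linear term. Moreover
$$
K_l(f_l+g_l)=v_l,\qquad K_l'(f_l+g_l)=\frac{p_l}{1-p_l}.
$$
So $\Phi$ is continuous and monotone, satisfies $\Phi(0)\ge0$, and fixes the vector of assigned variances. Hence $c^n$ increases to a fixed point lying below that vector.

Let $f_l-\hat f_l$ and $g_l-\hat g_l$ be the components of this fixed point at the inputs of neuron node $l$. Put $\hat v_l=v_l-K_l(f_l+g_l-\hat f_l-\hat g_l)$. Strict convexity gives
$$
(1-p_l)\hat v_l\le p_l(\hat f_l+\hat g_l),
$$
with equality only if $\hat f_l=\hat g_l=0$. On the other hand, $(\hat g_l,\hat f_{l+1})^{\top}=M_l(\hat f_l+\hat v_l,\ \hat g_{l+1}+\hat v_{l+1})^{\top}$. Applying (6), summing over $l$ and using $P_{l-1}+Q_l=1-p_l$, we get
$$
\sum_l\omega_l\,p_l(\hat f_l+\hat g_l)=\sum_l\omega_l(1-p_l)\hat v_l .
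$$
So all $\hat f_l,\hat g_l,\hat v_l$ vanish. For any $\varepsilon'>0$ we can therefore fix $n$ such that, w.h.p., the vectors received at times $n$ and $n+1$ differ by at most $\varepsilon'\sqrt N$.

*Step 4: conclusion.* At neuron node $l$ and time $n$, set
$$
\boldsymbol\xi_l=\mathrm{htanh}(R)=F'+B=F+B',
$$
$$
\mathbf u_l^+=\omega_l(P_lB-Q_lF'),\qquad \mathbf u_l^-=\omega_l(P_{l-1}B'-Q_{l-1}F).
$$
Then $\mathbf u_1^-=\mathbf u_L^+=0$ and $\boldsymbol\lambda_l=\omega_l(1-p_l)(R-\mathrm{htanh}(R))$. This gives property 1. It also gives property 3, since the limiting law of $(F,B)$ does not depend on $n$.

By Step 3, up to errors $O(\varepsilon'\sqrt N)$, the messages at weight node $l$ satisfy
$$
F+B'\approx\mathbf V_l\boldsymbol\xi_l,\qquad F'+B\approx\mathbf U_l^{\top}\boldsymbol\xi_{l+1},
$$
$$
\omega_l(PB'-QF)\approx\mathbf V_l\mathbf u_l^+,\qquad \omega_{l+1}(PB-QF')\approx\mathbf U_l^{\top}\mathbf u_{l+1}^- .
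$$
Substituting these into (12) and taking $\varepsilon'$ small gives property 2. ∎

### B.3 Lemma 3.3

For $\boldsymbol\mu\in\mathbb R^{LN}$ define $\mathbf w_L=\boldsymbol\mu_L$, $\mathbf w_l=\boldsymbol\mu_l+(\mathbf W^{(l+1)})^{\top}\mathbf w_{l+1}$ and $\mathbf A\boldsymbol\mu=\mathbf w_1$. Then $\mathcal V^\perp=\ker\mathbf A$. Condition on the singular values, which we may assume are bounded and have mean square close to $\sigma_w^2$. In particular $\|\mathbf A\|\le C$.

Fix $\boldsymbol\mu$. The vector $\mathbf w_{l+1}$ is independent of $\mathbf W^{(l+1)}$. By concentration on the sphere, except with exponentially small probability, $(\mathbf W^{(l+1)})^{\top}\mathbf w_{l+1}$ has norm at least $\frac12\sigma_w\|\mathbf w_{l+1}\|$, and its inner product with $\boldsymbol\mu_l$ is at most half the product of their norms in absolute value. In that case
$$
\|\mathbf w_l\|^2\ge\tfrac12\|\boldsymbol\mu_l\|^2+\tfrac18\sigma_w^2\|\mathbf w_{l+1}\|^2 .
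$$
Hence $\|\mathbf A\boldsymbol\mu\|\ge2c\|\boldsymbol\mu\|$ with probability at least $1-e^{-c'N}$, for constants $c,c'>0$ and large $N$.

The unit vectors with at most $\delta N$ nonzero entries have a $(c/C)$-net of size $\exp(O(\delta\log(1/\delta))N)$. For small $\delta$, a union bound shows that w.h.p. $\|\mathbf A\boldsymbol\mu\|\ge c\|\boldsymbol\mu\|$ for all vectors of this sparsity.

Now let $\boldsymbol\mu\in\ker\mathbf A$. Split it into its $\lfloor\delta N\rfloor$ largest entries $\boldsymbol\mu'$ and the rest $\boldsymbol\mu''$. Then $\|\boldsymbol\mu''\|\le\|\boldsymbol\mu\|_1/\sqrt{\delta N}$ and $c\|\boldsymbol\mu'\|\le C\|\boldsymbol\mu''\|$. So $\|\boldsymbol\mu\|\le K\|\boldsymbol\mu\|_1/\sqrt N$ for a constant $K$. By duality,
$$
\mathrm{dist}_\infty(\mathbf r,\mathcal V)=\max\{\langle\boldsymbol\mu,\mathbf r\rangle:\ \boldsymbol\mu\in\mathcal V^\perp,\ \|\boldsymbol\mu\|_1\le1\}\le K\|\mathbf r\|/\sqrt N .\qquad∎
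$$

### B.4 Lemma 3.4

Take $a=1$. By (2), $y$ is the value at $q^*$ of the continuous function
$$
q\mapsto q-\frac{\mathbb E\,\phi(\sqrt qZ)^2}{\mathbb E\,\phi'(\sqrt qZ)^2}.
$$
This function is positive by the Gaussian Poincaré inequality, since $\phi$ is odd and not linear. It tends to infinity with $q$, since the fraction is at most $1/\mathrm{erf}(1/\sqrt{2q})$. So $t=1/\sqrt{q^*}\to\infty$ as $y\to0$.

Let $R=Z/t$. Given $|R|>1$, the overshoot $D=|R|-1$ has mean $t^{-2}+O(t^{-4})$ and second moment $O(t^{-4})$. On this event, $\phi'(R)^2=s^2+O(D)$ and $R^2-\phi(R)^2=2(1-s)D+O(D^2)$. Hence
$$
\mathbb E\,\phi'(R)^2=1-p_*\big(1-s^2+O(t^{-2})\big),\qquad t^2\,\mathbb E\,\phi(R)^2=1-p_*\big(2(1-s)+O(t^{-2})\big).
$$
It follows that $yt^2=p_*((1-s)^2+O(t^{-2}))$, and so $t^2\sim2\tau$. The claims now follow from (2), Lemma A.1 and $|\phi'|\le1$. ∎

### B.5 Lemma 3.5

Here $\omega_l=\gamma^{L-l}$. For the upper bound, spread mass $P$ evenly over the first $n$ layers and mass $Q$ evenly over the last $n$. Keep only the terms $n\le l\le L-n$ in the denominator of (5), and use the monotonicity of $H$.

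For the lower bound, take any $p$. Let $\Omega=\sum_{l<L}\omega_{l+1}$ and $x=\Omega^{-1}\sum_{l<L}\omega_{l+1}P_l$. Summation by parts and Cauchy–Schwarz give
$$
S:=\sum_l\omega_lp_l=\Gamma x+(1-x)\ge(1+\sqrt\Gamma)^2x(1-x).
$$
By concavity, the denominator of (5) is at most $\Omega x(1-x)\le\beta S$. By convexity of $G$, the numerator is at least $S\,H(S/\sum_l\omega_l)$. Since $S\ge1$ and $\sum_l\omega_l\le L\Gamma$, the bound follows. ∎

### B.6 Lemma 3.6

Let $m\sim1/(4\tau)$ be a parameter, chosen below. Put $\epsilon=y/m\sim4y\tau$ and $\vartheta_y=(\gamma-1)/\epsilon\to\vartheta$. Along the recursion (10) we track
$$
u=(j+mQ)/y,\qquad w=Q/\epsilon,
$$
where $(j,Q)$ runs through the pairs $(j_l^-,Q_{l-1})$ and $(j_l^+,Q_l)$. Initially $u=1/\epsilon$, and finally $u=\mathcal E_y(p)/y$. The step $j_l^-\to j_l^+$ adds $(G(p_l)-mp_l)/y$ to $u$. Since $T(P)=\gamma P$, the step $j_l^+\to j_{l+1}^-$ is
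$$
u\mapsto u+\epsilon\big[\vartheta_yu-(\gamma u+\vartheta_y+1)w+(\gamma+\epsilon)w^2\big]. \tag{13}
$$
This is nondecreasing in $u$, because $\epsilon w\le1$. Its minimum over real $w$ is $u-\epsilon\psi_y(u)$, attained at $w(u)$, where
$$
w(u)=\frac{\gamma u+\vartheta_y+1}{2(\gamma+\epsilon)},\qquad \psi_y(u)=\frac{(\gamma u+\vartheta_y+1)^2}{4(\gamma+\epsilon)}-\vartheta_yu .
$$
Let $\psi(u)=\frac14(u+1-\vartheta)^2+\vartheta$. On $[-\frac12,\infty)$ the function $\log\psi$ is Lipschitz, and $\psi_y/\psi\to1$ uniformly. It suffices to prove that
$$
\epsilon L_c\to\int_0^\infty\frac{du}{\psi(u)}=\frac{4\arctan\sqrt\vartheta}{\sqrt\vartheta}.
$$

*Lower bound.* Take $m=G'(y^2)$. By convexity $G(p)-mp\ge-my^2$, so the step $j_l^-\to j_l^+$ lowers $u$ by at most $my=o(\epsilon)$. Fix $K>0$. For every $p$, monotonicity of (13) shows that $u$ dominates the sequence which starts at $K$ and loses $\epsilon\psi_y(u)+my$ at each layer. This is an Euler scheme for $u'=-\psi(u)$, so it stays positive for $(1+o(1))\epsilon^{-1}\int_0^Kdu/\psi$ layers. Up to that depth $\min\mathcal E_y>0$. Now let $K\to\infty$.

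*Upper bound.* Take $m=H(y^2\tau^7)$. The step $j_l^-\to j_l^+$ then does not increase $u$ when $p_l\le y^2\tau^7$. For small $y$ this covers every step which lowers $w$ by $O(\epsilon\tau^4)$. Fix $\delta\in(0,\frac14)$. We construct $p$ in three stages.

1. Take $p_1=1-\epsilon\tau^2$, followed by $\lceil2/(\epsilon\tau)\rceil$ zeros, so that $w=\tau^2$. Since $j_1^+\le1$ and $\gamma P_1\le1-\epsilon\tau^2/2$, this stage ends with $j\le y$, that is, $u\le1+\tau^2$.

2. Define $\bar u$ by $w(\bar u)=\tau^2$. Then $\bar u\sim2\tau^2$, so $u\le\bar u$. Iterate $\bar u\mapsto\bar u-\epsilon\psi_y(\bar u)$, and choose the $p_l$ so that $w=w(\bar u)$ at each use of (13). Both $\bar u$ and $w$ fall by $O(\epsilon\tau^4)=o(1)$ per layer, so $u\le\bar u$ persists. After $(1+o(1))\epsilon^{-1}\int_{-\delta}^\infty du/\psi$ layers we reach $\bar u\in[-2\delta,-\delta]$, with $w\in(0,1)$.

3. Lower $w$ to zero in $\lceil1/(\epsilon\tau)\rceil$ equal steps. By (13), this raises the upper bound on $u$ by $O(1/\tau)$.

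The resulting probability vector has $\mathcal E_y(p)<0$, so its length exceeds $L_c$. The first and third stages use $o(1/\epsilon)$ layers. Letting $\delta\to0$ completes the proof. ∎
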